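# Sharp Entry Times for Economic MPC with Convergence Filters

Claude

*Autonomous unpublished manuscript*

## Abstract

This note studies how fast the variable-horizon Economic Model Predictive Control (EMPC) scheme of He, Xiong, Li and Du steers a possibly non-dissipative system into the sublevel set $\{V\le\psi\}$ of its terminal cost. For quadratic auxiliary costs, the known bound is of order $1/\psi$ for all three convergence filters of that scheme. We improve it in two ways. First, suppose that the auxiliary stage cost dominates a multiple of $V$. Then the filter based on the stabilizing value function, and an optimization-free variant, need $O(\log(1/\psi))$ steps for every economic cost, and we determine the exact worst-case rate. Second, suppose that the data are smooth, the horizons are bounded, and the linearization and constraints are regular. Then, for almost every cost in a family of time-invariant perturbations, all three filters need $O(\log(1/\psi))$ steps with two or more inputs and $O(\psi^{-1/2})$ steps with one input. Examples show that the exponent $1/2$ is attained on an open set of costs, and that for two of the filters the known bound is essentially the best one valid for all costs.

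## 1 INTRODUCTION

EMPC optimizes an operating cost that need not be smallest at the desired steady state. Convergence to that steady state therefore has to come from a property of the problem or from an additional constraint.

The usual property is strict dissipativity [2], [3]. Without it, one can constrain a known Lyapunov function [4] or an auxiliary stabilizing cost [5], [6]. He, Xiong, Li and Du [1] combine the latter approach with variable horizons and no terminal state constraint. The resulting Variable-Horizon EMPC (VHEMPC) updates the bound on the auxiliary cost by one of three *convergence filters*, $\Pi^1$, $\Pi^2$ or $\Pi^3$. Their main result [1, Th. 2] bounds the time needed to enter $\{V\le\psi\}$, where a local controller takes over. For quadratic auxiliary costs this bound is of order $1/\psi$.

Stronger guarantees are available for schemes that tie the bound to the current state. In suboptimal MPC, comparing the auxiliary cost with the terminal cost yields exponential stability [7]. The same device gives asymptotic stability of predictive stability filters [8], [9], and a one-step contraction is used for receding-horizon games in [10]. For an update of type $\Pi^3$ alone, [9] proves convergence without a rate. These arguments do not use the objective being minimized. As Example 3 shows, such arguments cannot improve the order $1/\psi$ for $\Pi^2$ or $\Pi^3$.

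This note gives two improvements of [1, Th. 2]. Theorem 1 concerns $\Pi^1$ and an inexpensive variant, and holds for every cost. Under a linear comparison between the auxiliary stage cost and $V$, it replaces the bound of [1] by its logarithm, with the best possible coefficient.

Theorem 2 is the main result. It covers all filters, including the unmodified $\Pi^2$ and $\Pi^3$, and uses the stationarity of the economic plan. Slow convergence requires a stationary plan that rests at the origin now and leaves it later. This imposes $m$ equations, one per input, on a one-parameter family of plans. Under the regularity conditions of Assumption 2, and for almost every cost, such plans are absent if $m\ge2$ and nondegenerate if $m=1$. The entry times are then $O(\log(1/\psi))$ and $O(\psi^{-1/2})$, respectively.

The genericity method comes from parametric optimization [11], [12], and the treatment of repeated points follows the idea of multijet transversality [13]. The difficulty here is that the perturbed cost must be time-invariant and must keep its optimal steady state. To our knowledge, the dependence of the convergence speed on the number of inputs has not been observed before.

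***Notation:*** $\mathbf I_a^b=\{a,\dots,b\}$, $\log$ is the natural logarithm, and $\operatorname{dist}(w,\emptyset)=\infty$. The derivative of $F$ in the direction $v$ is $DF[v]$, and $\mathbf e_i$ is a unit coordinate vector. "Null" and "almost every" refer to Lebesgue measure.

## 2 PROBLEM DESCRIPTION

Consider the system

$$x_{k+1}=f(x_k,u_k),\qquad x_k\in\mathbf X\subset\mathbb R^n,\quad u_k\in\mathbf U\subset\mathbb R^m,\tag{1}$$

with compact $\mathbf X$ and $\mathbf U$. The economic stage cost is $L_e$, and the optimal steady state is the origin.

A *plan* of horizon $N$ from $x_0$ is a sequence $\mathbf u=(u_0,\dots,u_{N-1})$ whose stages $z_i=(x_i,u_i)$, with $x_{i+1}=f(z_i)$, lie in $\mathbf X\times\mathbf U$. Its economic and auxiliary costs are

$$J_e=\sum_{i=0}^{N-1}L_e(z_i),\qquad J_a=\sum_{i=0}^{N-1}L_a(z_i)+\lambda V(x_N),\qquad\lambda\ge1.\tag{2}$$

The auxiliary ingredients are those of [1].

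**Assumption 1.** For some $\alpha>0$, the set $\mathbf X_f=\{V\le\alpha\}$ contains the origin and is a proper subset of $\mathbf X$. There are a control law $K:\mathbf X_f\to\mathbf U$ and $\mathcal K_\infty$ functions $\alpha_1,\alpha_2$ such that, on $\mathbf X_f$,

$$\alpha_1(\|x\|)\le V(x)\le\alpha_2(\|x\|),\qquad V(f(x,K(x)))\le V(x)-L_a(x,K(x)).\tag{3}$$

On $\mathbf X_f\times\mathbf U$, $L_a$ is bounded below by a continuous positive definite function of $x$. For $x\notin\mathbf X_f$, $L_a\ge d>0$.

For $0<s\le\alpha$, define the positive nondecreasing function

$$\tau(s)=\inf\{L_a(x,u):(x,u)\in\mathbf X\times\mathbf U,\ V(x)>s\}.\tag{4}$$

Fix $\psi\in(0,\alpha]$ and an initial state with $V(x_0)>\psi$. The *entry time* $T_\psi$ is the first $k$ with $V(x_k)\le\psi$. From then on $K$ is applied, and (3) makes this second mode asymptotically stable. Our aim is to bound $T_\psi$, which is also the number of economic optimizations performed.

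## 3 VHEMPC WITHOUT TERMINAL STATE CONSTRAINTS

This section recalls the scheme of [1] and the inequality behind its entry-time bound.

### 3.1 FHOCP and Closed-loop System

At time $k<T_\psi$, the Finite Horizon Optimal Control Problem (FHOCP) is

$$\min J_e\quad\text{over plans of horizon }N_k\text{ from }x_k,\qquad\text{s.t. }J_a\le\Pi_k.\tag{5}$$

We assume that (5) is feasible at $k=0$ and that $\Pi_0\le N_0d+\lambda\alpha$. Denote the selected feasible plan by $(x_{i|k},u_{i|k})$ and its auxiliary cost by $W_k$, and put $\ell_k=L_a(x_k,u_{0|k})$.

A plan that avoids $\mathbf X_f$ at all indices $0,\dots,N_k$ has $J_a>N_kd+\lambda\alpha$. Hence, if $\Pi_k\le N_kd+\lambda\alpha$, one of two cases occurs.

**Case A.1:** Only $x_{0|k}$ lies in $\mathbf X_f$. The input $K(x_k)$ is applied, and the candidate plan at time $k+1$ follows $K$.

**Case A.2:** Some $x_{i|k}$ with $i\ge1$ lies in $\mathbf X_f$. The input $u_{0|k}$ is applied. Let $j$ be the largest such $i\le\min\{N_k,N_{k+1}\}$, if there is one. The candidate uses $u_{1|k},\dots,u_{j-1|k}$ and then follows $K$.

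The auxiliary cost of the candidate is denoted by $\bar J_{k+1}$.

### 3.2 Convergence Filters

For $\kappa\in(0,1]$, the filters have the form

$$\Pi_{k+1}=(1-\kappa)W_k+\kappa b_{k+1},\tag{6}$$

with the following choices of $b_{k+1}$.

| Filter | $b_{k+1}$ |
|---|---|
| $\Pi^1$ | the minimum of $J_a$ over plans of horizon $N_{k+1}$ from $x_{k+1}$ (assumed attained) |
| $\Pi^2$ | $\bar J_{k+1}$ |
| $\Pi^3$ | $W_k-\ell_k$ |
| $\Pi^4$ | $\min\{W_k-\ell_k,\lambda V(x_{k+1})\}$ if $x_{k+1}\in\mathbf X_f$, otherwise $W_k-\ell_k$ |

The first three are from [1]. The fourth adds the terminal-cost comparison of [7]–[9] to $\Pi^3$, at the price of one evaluation of $V$.

The horizon $N_{k+1}$ is *admissible* if the candidate exists and

$$\bar J_{k+1}\le W_k-\ell_k,\qquad \Pi_{k+1}\le N_{k+1}d+\lambda\alpha.\tag{7}$$

These are conditions (16a) and (10) of [1]. For a shortened horizon, the first does not follow from the construction of the candidate, so we include it in the test. Throughout, the horizons are admissible and otherwise arbitrary.

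**Lemma 1 (cf. [1]).** Under Assumption 1, every $N_{k+1}\ge N_k$ is admissible. For every admissible horizon and each filter, (5) is feasible at time $k+1$, and

$$W_{k+1}\le\Pi_{k+1}\le W_k-\kappa\ell_k.\tag{8}$$

**Proof.** By (3), following $K$ from $x\in\mathbf X_f$ gives a plan of any horizon with $J_a\le\lambda V(x)$.

Let $N_{k+1}\ge N_k$. In Case A.1, $\bar J_{k+1}\le\lambda\alpha<\lambda V(x_{N_k|k})\le W_k-\ell_k$. In Case A.2, either $j=N_k$ or $x_{N_k|k}\notin\mathbf X_f$. Thus $V(x_{j|k})\le V(x_{N_k|k})$, and again $\bar J_{k+1}\le W_k-\ell_k$.

Whenever this inequality holds, each filter has $b_{k+1}\le W_k-\ell_k$, and some plan has $J_a\le b_{k+1}\le\Pi_{k+1}$. This gives feasibility and (8). For $N_{k+1}\ge N_k$, the second condition in (7) follows from $\Pi_{k+1}\le\Pi_k$. $\square$

For $k<T_\psi$ we have $W_k\ge\ell_k\ge\tau(\psi)$. By (8), the intervals $[W_k-\kappa\ell_k,W_k]$ lie in $[0,\Pi_0]$ and have disjoint interiors. Consequently,

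$$T_\psi\le S_\psi:=\frac{\Pi_0}{\kappa\,\tau(\psi)}.\tag{9}$$

With $\Pi_0=N_0d+\lambda\alpha$, this is the bound of [1, Th. 2]. If $V$ is continuous and $\psi<\alpha$, then (3) gives $\tau(\psi)\le\psi$, so $S_\psi$ grows at least like $1/\psi$.

## 4 THEORETICAL PROPERTIES OF VHEMPC

We first treat arbitrary costs under $\Pi^1$ and $\Pi^4$, and then almost every cost under all filters.

### 4.1 Entry Time for Every Economic Cost

**Theorem 1.** Let Assumption 1 hold, and use $\Pi^1$ or $\Pi^4$ at each step. For every economic cost and every selection of feasible plans,

$$T_\psi\le1+\frac1\kappa\left[\frac{\Pi_0}{d}+2\log\frac{\Pi_0}{\tau(\psi)}+2\lambda\int_0^\alpha\frac{ds}{\tau(\max\{s,\psi\})}\right].\tag{10}$$

If, in addition, $L_a\ge c\lambda V$ on $\mathbf X_f\times\mathbf U$ for some $c\in(0,1)$, then

$$T_\psi\le2+\frac{\Pi_0}{\kappa d}+\frac{\log(\kappa S_\psi)}{\log(1/\rho)},\qquad\rho=\frac{1-c+\sqrt{(1+c)^2-4c\kappa}}{2}<1.\tag{11}$$

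**Proof.** At most $\Pi_0/(\kappa d)$ times $k<T_\psi$ have $x_k\notin\mathbf X_f$, because $\ell_k\ge d$ at each of them. At every other time $k\ge1$, both filters have $b_k\le\lambda V(x_k)$, so

$$W_k\le(1-\kappa)W_{k-1}+\kappa\lambda V(x_k).\tag{12}$$

**Part 1.** Consider these other times. If $2\lambda V(x_k)\le W_{k-1}$, then (12) gives $W_k\le(1-\kappa/2)W_{k-1}$. Since $\tau(\psi)\le W_k\le\Pi_0$, this happens at most $(2/\kappa)\log(\Pi_0/\tau(\psi))$ times.

Otherwise $W_k<2\lambda V(x_k)\le2\lambda\alpha$, and hence

$$\ell_k\ge\tau(\max\{w/(2\lambda),\psi\})\qquad\text{for all }w\in[0,W_k].$$

The integral of $1/\tau(\max\{w/(2\lambda),\psi\})$ over $[W_k-\kappa\ell_k,W_k]$ is therefore at least $\kappa$. These intervals lie in $[0,2\lambda\alpha]$ and have disjoint interiors. Adding the three counts and the time $k=0$ proves (10).

**Part 2.** Let $1\le k\le T_\psi-2$ and $x_k\in\mathbf X_f$. From (8), $\ell_k\ge c\lambda V(x_k)$ and (12),

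$$W_{k+1}\le W_k-c\kappa\lambda V(x_k)\le(1-c)W_k+c(1-\kappa)W_{k-1}.$$

The number $\rho$ solves $\rho^2=(1-c)\rho+c(1-\kappa)$. Thus $M_k=\max\{W_k,\rho W_{k-1}\}$ satisfies $M_{k+1}\le\rho M_k$. If $x_k\notin\mathbf X_f$, we still have $M_{k+1}\le W_k\le M_k$. Since $M_1\le\Pi_0$ and $M_{T_\psi-1}\ge\tau(\psi)$, the contraction occurs at most $\log(\Pi_0/\tau(\psi))/\log(1/\rho)$ times. This proves (11). $\square$

**Remark 1.** If $\tau(\psi)\to0$ as $\psi\to0$, dominated convergence shows that (10) is $o(S_\psi)$ under Assumption 1 alone. The coefficient $1/\log(1/\rho)$ in (11) is exact for all $c,\kappa\in(0,1)$; see Example 1.

### 4.2 Entry Time for Almost Every Economic Cost

Fix bounds $\bar N$ and $\bar\Pi$ on the horizons and on $\Pi_0$. An *excursion* is a plan from the origin with $N\le\bar N$ and $0<J_a\le\bar\Pi$. In this subsection, $x_i$, $u_i$ and $z_i$ denote the stages of a single plan, and derivatives of $J_e$, $J_a$ and $x_i$ are taken with respect to $\mathbf u$.

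**Assumption 2.**

(a) The functions $f,L_e,L_a,V$ are $C^2$. The sets $\mathbf X,\mathbf U$ are described by finitely many $C^2$ inequalities that are strict at the origin. On $\mathbf X\times\mathbf U$, $L_a$ vanishes exactly at the origin, where its Hessian is $\operatorname{diag}(Q,R)\succ0$. The matrix $A=\partial_xf(0,0)$ is invertible, and $B=\partial_uf(0,0)$ has rank $m$.

(b) At every excursion, the gradients of the active state and input constraints are linearly independent, and $-\nabla J_a$ is not a nonnegative combination of them.

(c) If $m=1$, then at every excursion with $x_N=0$, the derivative $Dx_N$ does not vanish on the common kernel of these gradients.

Conditions (b) and (c) are constraint qualifications that do not involve $L_e$. They follow from (a) when $\bar\Pi$ is small; see Section 5.

We consider the time-invariant costs

$$L_e^\theta(x,u)=L_e(x,u)+p^\top(x-f(x,u))+\varphi(x,u),\qquad\theta=(p,\varphi)\in\Theta.\tag{13}$$

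Here $p\in\mathbb R^n$, and $\varphi$ is a polynomial of degree at most $2\bar N$ without constant or linear terms. Thus $\Theta$ is finite-dimensional. If $L_e(z)-L_e(0)$ dominates a positive multiple of $\|z\|^2$ on the feasible steady states, the origin remains the unique optimal steady state for all $p$ and all small $\varphi$.

Write the state and input constraints of a plan as $g\le0$. A plan is *stationary* if there are multipliers $(\mu_0,\mu,\nu)\ge0$ of unit norm with

$$\mu_0\nabla J_e^\theta+\mu\nabla J_a+Dg^\top\nu=0,\qquad\nu^\top g=0.\tag{14}$$

By the Fritz John theorem, every local minimizer of (5) is stationary.

For plans from the origin and a set $I$ of constraints, put

$$\mathcal L=J_e^\theta+\mu J_a+\nu^\top g_I,\qquad\Psi_I(\mathbf u,\mu,\nu,\theta)=(\nabla\mathcal L,\ g_I,\ u_0).$$

A *stall* is a zero of some $\Psi_I$ at which $\mathbf u$ is an excursion. The signs of $\mu$ and $\nu$ are unrestricted. For $m=1$, the Jacobian of $\Psi_I$ with respect to $(\mathbf u,\mu,\nu)$ is square, and the stall is *regular* if this Jacobian is invertible.

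**Lemma 2.** Let Assumptions 1 and 2 hold. For almost every $\theta$, there is no stall if $m\ge2$, and every stall is regular if $m=1$.

**Proof.** Parts 1 and 2 settle $m\ge2$, and Parts 3–5 treat $m=1$. We use three standard facts about $C^1$ maps into $\Theta$. The image of a manifold of smaller dimension is null. In equal dimensions, null sets have null images, and the critical values form a null set (Sard's theorem).

**Part 1 (rank of the perturbation).** Fix $N$, $I$ and an excursion $\bar{\mathbf u}$ with $u_0=0$ and $g_I=0$. Partition $\mathbf I_0^{N-1}$ into classes $\mathcal C$ according to the value $z_{\mathcal C}$ of $z_i$. Let $\mathcal C_0\ni0$ be the class with value zero, and put

$$j=\max\mathcal C_0,\qquad\mathcal R=\{i:z_i\ne0,\ x_{i+1}=0\}.$$

The *pattern* of the excursion consists of $N$, $I$, this partition and $\mathcal R$. There are finitely many patterns.

For a variation $v$ of $\mathbf u$, write $\xi_i=Dx_i[v]$ and $\zeta_i=(\xi_i,v_i)$. Let $\mathcal T=\ker Dg_I$. We need the following extension property.

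(E) If $x_l=0$, then every $(v_0,\dots,v_{l-1})$ that satisfies the linearized equations $g_I=0$ of the stages before $l$ extends to an element of $\mathcal T$.

Indeed, the remaining stages are either all zero, with no active constraint, or form an excursion. In the second case, Assumption 2(b) lets us solve their linearized constraints for $v_l,\dots,v_{N-1}$.

For $v\in\mathcal T$, let $\Phi v$ be the linear functional

$$\theta\mapsto-p^\top\xi_N+\sum_i\nabla\varphi(z_i)^\top\zeta_i,$$

which is the $\theta$-dependent part of $DJ_e^\theta[v]$. Also define

$$\Lambda_0v=\sum_{i\in\mathcal C_0}(\xi_{i+1}-\xi_i),\qquad\Lambda_1v=\sum_{i\in\mathcal R}\xi_{i+1},\qquad r=\operatorname{rank}\,(\Lambda_0,\Lambda_1)|_{\mathcal T}.$$

For $\mathcal C\ne\mathcal C_0$, the polynomials $y^\top(z-z_{\mathcal C})\prod_{\mathcal C'\ne\mathcal C}\|z-z_{\mathcal C'}\|^2$ are allowed choices of $\varphi$. Their gradient is arbitrary at $z_{\mathcal C}$ and zero at the other stage values. Hence $\Phi v=0$ implies

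$$\xi_N=0,\qquad\sum_{i\in\mathcal C}\zeta_i=0\quad(\mathcal C\ne\mathcal C_0).\tag{15}$$

Since $\xi_{i+1}=Df(z_{\mathcal C})\zeta_i$ for $i\in\mathcal C$, the sums of $\xi_i$ and of $\xi_{i+1}$ over each such class vanish. The set $\mathcal R$ is a union of such classes, so $\Lambda_1v=0$. Telescoping gives $\Lambda_0v=\xi_N=0$.

Let $h$ collect $u_0$, $g_I$, the differences $z_i-z_{i'}$ within each class, and the states $x_{i+1}$ with $i\in\mathcal R$. Put $E=\ker Dh\subseteq\mathcal T$ and $e=\dim E$. For $v\in E$, $\zeta_i$ is constant on each class and zero on $\mathcal C_0$. Thus $\Lambda_0$ and $\Lambda_1$ vanish on $E$, and (15) gives $E\cap\ker\Phi=\{0\}$. As both maps also vanish on $\ker\Phi$,

$$\operatorname{rank}\Phi\ge e+r.\tag{16}$$

Finally, by (E) with $l=j+1$, there are variations in $\mathcal T$ that vanish before index $j$ and have arbitrary $v_j$. For them $\Lambda_0v=Bv_j$, so $r\ge m$.

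**Part 2 (dimension count).** Choose a maximal set of components of $h$ with independent gradients at $\bar{\mathbf u}$. Near $\bar{\mathbf u}$, they define a manifold $\mathcal M$ of dimension $e$. It contains all nearby excursions with $u_0=0$, $g_I=0$ and the same pattern.

Let the columns of $Z(\mathbf u)$ be a local $C^1$ basis of $\ker Dg_I(\mathbf u)$. Every stall near $\bar{\mathbf u}$ satisfies

$$Z(\mathbf u)^\top(\nabla J_e^\theta+\mu\nabla J_a)=0.$$

This system is affine in $\theta$. Its coefficient matrix depends only on $\mathbf u$ and, by (16), has a nonzero minor of order $e+r$ near $\bar{\mathbf u}$. Solving the corresponding equations for $e+r$ coordinates of $\theta$ gives

$$\theta=\Gamma(\mathbf u,\mu,\theta'),\qquad\mathbf u\in\mathcal M,\quad\mu\in\mathbb R,\tag{17}$$

where $\theta'$ contains the other coordinates. The map $\Gamma$ is $C^1$, and its domain has dimension $\dim\Theta+1-r$.

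For each pattern and each value of $r$, countably many such neighborhoods cover the excursions in question. Hence the parameters that admit a stall with $r\ge2$ form a null set. This proves the claim for $m\ge2$.

**Part 3 (the cases with $r=1$).** Let $m=1$, and suppose first that $\mathcal R\neq\emptyset$. Let $l=\max\mathcal R$, and let $l'\le l$ be the last index with $x_{l'}=0$. The stages $l',\dots,l$ are nonzero and form an excursion ending at the origin. By Assumption 2(c) and (E), some $v'\in\mathcal T$ vanishes before $l'$ and has $\Lambda_1v'=\xi_{l+1}\ne0$.

Let $v$ be a variation from the end of Part 1 with $\Lambda_0v=B$. If $j<l'$, then $\Lambda_0v'=0$. If $j>l$, then $\Lambda_1v=0$. In both cases $r\ge2$.

We may thus assume $\mathcal R=\emptyset$, which forces $\mathcal C_0=\mathbf I_0^j$ and $\Lambda_0v=\xi_{j+1}$. If $j\ge1$, then by (E) the range of $\Lambda_0$ contains $B$ and $AB$. Only two cases remain:

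- (i) $j=0$;
- (ii) $j\ge1$ and $AB=aB$, where $a\ne0$ because $A$ is invertible.

**Part 4 (second-order conditions).** Let $H$ be the Hessian of $\mathcal L$ in $\mathbf u$, and let $\mathcal T_0=\{v\in\mathcal T:v_0=0\}$. In case (ii), put $w^i=\mathbf e_i-a\mathbf e_{i+1}$ for $0\le i<j$. This variation has $\zeta_i=(0,1)$ and $\zeta_{i+1}=(B,-a)$, while all other $\zeta_l$ and $\xi_N$ are zero. We claim that, for almost every $\theta$, every stall with $r=1$ satisfies

$$H|_{\mathcal T_0}\text{ is nonsingular},\qquad H(\mathbf e_{i+1},w^i)\ne0\quad(0\le i<j).\tag{18}$$

The polynomial $\varphi_*=\prod_{\mathcal C}\|z-z_{\mathcal C}\|^2$ is allowed in (13) and has zero gradient at every stage. Adding $t\varphi_*$ to $\varphi$ therefore preserves the stall and its multipliers. It adds $t\sum_l\omega_l\|\zeta_l\|^2$ to the quadratic form $H$, with all $\omega_l>0$. This sum is positive definite in $v$, and it changes $H(\mathbf e_{i+1},w^i)$ by $-ta\omega_{i+1}$. So (18) fails for only finitely many $t$.

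Now consider a chart (17) with $r=1$, whose domain has dimension $\dim\Theta$. The stalls of the given pattern that violate (18) form a Borel subset of this domain. For fixed $(\mathbf u,\mu)$, this subset has finitely many points on each line in the direction of the $\theta'$-part of $\varphi_*$. That direction is nonzero, because $\theta'$ determines $\theta$ along stalls. By Fubini's theorem the subset is null, and so is its image under $\Gamma$. This proves the claim.

**Part 5 (regularity).** In case (i), we show that (18) makes the derivative of $\Psi_I$ in all its variables surjective. Let $(w,y,y_0)$ be a left null vector.

The $\nu$-columns give $w\in\mathcal T$. The $\theta$-columns give $\Phi w=0$, so $Bw_0=\Lambda_0w=0$ and $w\in\mathcal T_0$. The $\mathbf u$-columns give

$$Hw+Dg_I^\top y+y_0\mathbf e_0=0.$$

Testing with $\mathcal T_0$ yields $w=0$. Testing with some $v\in\mathcal T$ with $v_0=1$ yields $y_0=0$, and then $y=0$ by Assumption 2(b).

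The zeros of $\Psi_I$ with surjective derivative form a $C^1$ manifold of dimension $\dim\Theta$. The critical points of its projection to $\Theta$ are exactly those with a singular Jacobian in $(\mathbf u,\mu,\nu)$. By Sard's theorem, all stalls of type (i) are regular for almost every $\theta$.

In case (ii), let $(v,\dot\mu,\dot\nu)$ lie in the kernel of the Jacobian, so that $v_0=0$. The variation $w^i$ affects only stages at the origin. Hence $Dg_I[w^i]=0$ and $DJ_a[w^i]=0$, and consequently $H(v,w^i)=0$.

By the usual costate representation, $H$ is a sum of quadratic forms in the individual $\zeta_l$ and in $\xi_N$. If $v_0=\dots=v_i=0$, it follows that $H(v,w^i)=v_{i+1}H(\mathbf e_{i+1},w^i)$. Induction and (18) give $v_0=\dots=v_j=0$.

Deleting the first $j$ stages now produces a stall of type (i) with kernel vector $(v_j,\dots,v_{N-1},\dot\mu,\dot\nu)$. That stall is regular, so the vector is zero. $\square$

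The next lemma turns this into a lower bound on the first stage cost of a stationary plan.

**Lemma 3.** Let Assumptions 1 and 2 hold. For almost every $\theta$, there are $c_0\in(0,1)$ and a finite set $\Sigma\subset(0,\bar\Pi]$, empty if $m\ge2$, such that every stationary plan with $N\le\bar N$ and $J_a\le\bar\Pi$ satisfies

$$L_a(z_0)\ge c_0\min\{J_a,\ \operatorname{dist}(J_a,\Sigma)^2\}.\tag{19}$$

**Proof.** By Assumption 2(a), $L_a(z)$ dominates a positive multiple of $\|z\|^2$ on $\mathbf X\times\mathbf U$. For each $N$, the tuples $(x_0,\mathbf u,\mu_0,\mu,\nu)$ of stationary plans with $J_a\le\bar\Pi$ form a compact set. It suffices to prove (19) near each of its points, with at most one element in $\Sigma$. This is immediate where $z_0\ne0$.

**Part 1 ($x_0=0$ and $\mathbf u=0$).** Let $G\succ0$ be the Hessian of $J_a$ in $\mathbf u$ at this point. Let

$$\gamma(\theta)=\nabla J_e-(Dx_N)^\top p$$

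be the gradient of $J_e^\theta$ there.

Suppose that stationary plans tend to zero with $L_a(z_0)/J_a\to0$. Since $J_a=O(\|x_0\|^2+\|\mathbf u\|^2)$, we have $\|z_0\|=o(\|\mathbf u\|)$. Along a subsequence, $\mathbf u/\|\mathbf u\|\to v$ with $v_0=0$, and $\nabla J_a/\|\mathbf u\|\to Gv\ne0$. The state and input constraints are eventually inactive, so (14) makes $\gamma(\theta)$ a multiple of $Gv$. Thus the first block of $G^{-1}\gamma(\theta)$ vanishes.

This is an affine equation in $\theta$, and we show that it is nontrivial. The vector $v=G^{-1}(Dx_N)^\top p$ minimizes $\frac12v^\top Gv-p^\top\xi_N$. It is characterized by $\xi_0=0$ and

$$\xi_{i+1}=A\xi_i+Bv_i,\qquad Rv_i=-B^\top q_{i+1}\qquad(0\le i<N),$$

$$q_i=Q\xi_i+A^\top q_{i+1}\quad(1\le i<N),\qquad q_N=\lambda\nabla^2V(0)\xi_N-p.$$

Choose $q_1$ with $B^\top q_1\ne0$. Since $A$ is invertible, the recursion can be solved forward, and its last equation defines $p$. For this $p$ we have $v_0\ne0$. Hence, outside a proper affine subset of $\Theta$, $L_a(z_0)$ dominates a positive multiple of $J_a$ near the zero plan.

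**Part 2 ($z_0=0$ and $\mathbf u=\mathbf u^*\ne0$).** The plan $\mathbf u^*$ is an excursion, so Assumption 2(b) gives $\mu_0>0$. After division by $\mu_0$, the tuple is a stall. By Lemma 2, this does not occur for $m\ge2$.

Let $m=1$, and let $I$ be the active set of a nearby tuple. Then $I$ is contained in the active set at $\mathbf u^*$ and contains the support of the multiplier $\nu$ there. So the tuple at $\mathbf u^*$ is a regular zero of $\Psi_I$.

The nearby tuple satisfies $\nabla\mathcal L=0$ and $g_I=0$ with initial state $x_0$ in place of $0$. Its value of $\Psi_I$ is therefore $O(\|z_0\|)$. There are finitely many sets $I$, so the inverse function theorem gives $\|\mathbf u-\mathbf u^*\|=O(\|z_0\|)$. If $w$ is the auxiliary cost of $\mathbf u^*$, then $|J_a-w|=O(\|z_0\|)$. This is (19) with $\Sigma=\{w\}$. $\square$

**Theorem 2.** Let Assumptions 1 and 2 hold. For almost every $\theta\in\Theta$ there is a constant $C$ with the following property. Run the VHEMPC with cost $L_e^\theta$, with $\Pi_0\le\bar\Pi$, admissible horizons $N_k\le\bar N$, and any of the filters $\Pi^1,\dots,\Pi^4$ at each step. If the selected plans are stationary, for example local minimizers of (5), then

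$$T_\psi\le\frac C\kappa\log\Big(2+\frac1\psi\Big)\quad\text{if }m\ge2,\qquad\qquad T_\psi\le\frac{C}{\kappa\sqrt\psi}\quad\text{if }m=1.\tag{20}$$

Neither $C$ nor the exceptional set depends on $x_0$, $\psi$, $\kappa$, the filters or the horizon sequence.

**Proof.** Write $\tau=\tau(\psi)$. On $\mathbf X\times\mathbf U$, $V(x)=O(\|x\|^2)$ and $L_a$ dominates a positive multiple of $\|x\|^2$. Hence $\tau\ge c_1\psi$ for some $c_1>0$.

At a time with $\ell_k\ge c_0W_k$, (8) reduces $W_k$ by at least the factor $1-\kappa c_0$. Before $T_\psi$ there are at most $1+\log(\bar\Pi/\tau)/(\kappa c_0)$ such times. If $m\ge2$, then by Lemma 3 every time is of this kind, which proves the first bound.

If $m=1$, every other time satisfies $\ell_k\ge\max\{\tau,c_0(W_k-w)^2\}$ for some $w\in\Sigma$. Fix $w$ and count these times by (8).

- At most $1+2/(\kappa\sqrt\tau)$ of them have $|W_k-w|\le\sqrt\tau$.
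- For $i\ge0$, consider those with $2^i\sqrt\tau<|W_k-w|\le2^{i+1}\sqrt\tau$. Their values $W_k$ are spaced by at least $\kappa c_04^i\tau$, so there are at most $1+2^{2-i}/(\kappa c_0\sqrt\tau)$ of them.

Only $O(\log(2+1/\tau))$ values of $i$ occur. Summing over $i$ and over the finite set $\Sigma$ proves the second bound. $\square$

## 5 DISCUSSION ON PARAMETER DESIGN AND EXTENSIONS

**Choice of filter.** The filter $\Pi^4$ has the same worst-case rate as $\Pi^1$ and needs no additional optimization. For the reactor in [1], $N_0d+\lambda\alpha=0.4857$, $d=0.0051$, $\lambda=5$, $\kappa=0.97$ and $\psi=10^{-20}$. The bound of [1] then exceeds $5\cdot10^{19}$ steps. The constant $c$ is not reported there. For the illustrative value $c=0.01$, the bound (11) for $\Pi^1$ or $\Pi^4$ is below $5100$ steps.

**Scope of Assumption 2.** If $\bar\Pi$ is small, excursions stay near the origin. The constraints are then inactive, $\nabla J_a\ne0$ because $G\succ0$, and $\partial x_N/\partial u_{N-1}$ is close to $B$. So (b) and (c) follow from (a). Condition (b) also holds for linear systems with convex $L_a$ and $V$, box input constraints, and state constraints that are inactive along excursions. A violation would make an excursion a minimizer of the convex function $J_a$, whose minimum is zero.

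**Removing the second mode.** Suppose that $m\ge2$ in Theorem 2 and that the first mode runs forever. Then (8) and (19) give $W_k\le(1-\kappa c_0)^k\Pi_0$. The state thus converges exponentially under the unmodified filters.

**Limitations.** The constant $C$ is not explicit, and it depends on $\theta$, $\bar N$ and $\bar\Pi$. Theorem 2 does not cover a discontinuous $L_a$, whereas Theorem 1 does. Neither theorem asserts Lyapunov stability of the first mode or bounds the transient economic cost.

## 6 ILLUSTRATIVE EXAMPLES

In each example the cost is time-invariant, the origin is the unique optimal steady state, and (5) is solved globally.

**Example 1 (the rate $\rho$ is exact).** Let $c,\kappa\in(0,1)$, so that $\rho>1-c$. Take

$$x^+=\sqrt\rho\,x+u,\qquad L_a=cx^2+\frac{1-c}{\rho-1+c}\,u^2,\qquad V=x^2,\qquad L_e=u^2,$$

with $\mathbf X=\mathbf U=[-2,2]$, $\lambda=\alpha=N_k=1$ and $d=c$. Direct minimization gives $\min_u[L_a+V(x^+)]=V(x)$. Hence Assumption 1 holds with the minimizing law, and $b_k=x_k^2$ on $\mathbf X_f$ for both $\Pi^1$ and $\Pi^4$.

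Start from $x_0=1$ and $\Pi_0=c+\rho$. If $\Pi_k=(c+\rho)x_k^2$, then $u=0$ is feasible and uniquely optimal, and

$$\Pi_{k+1}=(\rho+c(1-\kappa))x_k^2=(c+\rho)x_{k+1}^2.$$

Thus $V(x_k)=\rho^k$ and $T_\psi=\lceil\log(1/\psi)/\log(1/\rho)\rceil$. Since $\tau(\psi)=c\psi$, this matches (11) up to an additive constant independent of $\psi$.

The next two examples use

$$x^+=x+u,\qquad L_a=x^2+2u^2,\qquad V=2x^2,\qquad K(x)=-x/2,$$

with $\mathbf X=\mathbf U=[-3,3]$, $\lambda=1$, $\alpha=\bar\Pi=8$, $d=4$ and $N_k=2$. Plans with $J_a\le8$ have no active state or input constraint and end in $\mathbf X_f$. Assumptions 1 and 2 hold, and $\tau(\psi)=\psi/2$. The decrease condition in (3) is an equality, so $\Pi^2=\Pi^3$, and we use this filter. For a plan from $x$ with predicted states $y_1,y_2$,

$$J_a=3x^2-4xy_1+5y_1^2-4y_1y_2+4y_2^2.$$

**Example 2 (the exponent $1/2$ is attained on an open set of costs).** Let $L_e=x^2+4xu-8u$. The steady-state cost is $x^2$. The periodic orbit through $\pm1$ has average cost $-7$, so the problem is non-dissipative. We have

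$$J_e+J_a=2y_1^2+4(y_2-1)^2+8x-4.$$

With multiplier $1+t$, the optimality conditions are

$$4y_1+t(10y_1-4x-4y_2)=0,\qquad8(y_2-1)+t(8y_2-4y_1)=0,\qquad J_a=\Pi.$$

At $(x,\Pi)=(0,4)$ they have the solution $(y_1,y_2,t)=(0,1,0)$, with an invertible Jacobian. Differentiation gives $\partial y_1/\partial x=0$ and $\partial y_1/\partial\Pi=-1/12$. Near this point the multiplier is positive and the Lagrangian is strongly convex on the set of plans. The nearby solutions are therefore the unique global minimizers.

Now take any cost that is sufficiently $C^2$-close to $L_e$. The strong convexity persists, and the implicit function theorem gives a level $\Pi^*$ near $4$ with $y_1(0,\Pi^*)=0$. With $\delta_k=\Pi_k-\Pi^*$, the closed loop satisfies

$$x_{k+1}=a_1x_k+a_2\delta_k+o(|x_k|+|\delta_k|),\qquad\delta_{k+1}=\delta_k-\kappa L_a(x_k,x_{k+1}-x_k),$$

where $|a_1|<1/2$ and $a_2\ne0$. Put $s=a_2/(1-a_1)$, and consider the region

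$$0<\delta\le\bar\delta,\qquad|x-s\delta|\le|s|\delta/2.$$

In this region, $\delta_k-\delta_{k+1}$ lies between two positive multiples of $\kappa\delta_k^2$, and

$$x_{k+1}-s\delta_{k+1}=a_1(x_k-s\delta_k)+o(\delta_k).$$

The region is thus invariant for small $\bar\delta$. Trajectories in it have $\delta_k$ and $|x_k|$ of exact order $1/(\kappa k)$. Hence $T_\psi$ has exact order $1/(\kappa\sqrt\psi)$ as $\psi\to0$, for an open set of initial pairs $(x_0,\Pi_0)$.

Here $\Pi_k\to\Pi^*>0$. So the limit $\Pi_k\to0$ stated in [1, Eq. (41)] can fail for $\Pi^2$ and $\Pi^3$, although the bound (9) is unaffected.

Appending a decoupled copy of the system, with economic cost $x^2+u^2$ and initial state zero, gives the same trajectories with $m=2$. The exceptional set in Theorem 2 therefore cannot be omitted.

**Example 3 (for $\Pi^2$ and $\Pi^3$, the bound (9) is sharp over all costs).** Let $294\varepsilon^2<\Pi_0\le8$. Choose a smooth $\phi:\mathbb R\to[0,\varepsilon]$ that equals $0$ for $|y|\le4\varepsilon$ and $\varepsilon$ for $|y|\ge8\varepsilon$. Set

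$$L_e=2(x-\phi(x+u))^2-L_a(x,u)+V(x)-V(x+u).$$

The steady-state cost is $2(x-\phi(x))^2-x^2\ge x^2/8$. For plans from $x=\varepsilon$,

$$J_e+J_a-V(\varepsilon)=2(\varepsilon-\phi(y_1))^2+2(y_1-\phi(y_2))^2\ge2\varepsilon^2,$$

with equality exactly when $y_1=\phi(y_2)$. To see this, note that the first term equals $2\varepsilon^2$ if $|y_1|\le4\varepsilon$, and that the second exceeds $18\varepsilon^2$ otherwise.

On the curve $y_1=\phi(y_2)$, we have $J_a\le294\varepsilon^2$ for $|y_2|\le8\varepsilon$, and $J_a$ attains every larger value. So, while $\Pi_k>294\varepsilon^2$, every optimal plan has $J_a=\Pi_k$ and $y_1=\varepsilon$. The state stays at $\varepsilon$, and $\Pi_k$ drops by $\kappa\varepsilon^2$ per step. For $x_0=\varepsilon$ and $\psi<2\varepsilon^2$,

$$T_\psi\ge\frac{\Pi_0}{\kappa\varepsilon^2}-\frac{294}{\kappa}.$$

For small $\psi$, let $\varepsilon^2\downarrow\psi/2=\tau(\psi)$. The supremum of $T_\psi$ over smooth costs and initial states then lies between $S_\psi-294/\kappa$ and $S_\psi$.

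## 7 CONCLUSION

This note sharpened the entry-time theorem for VHEMPC. When $L_a$ dominates a multiple of $V$, the filters $\Pi^1$ and $\Pi^4$ give a logarithmic entry time for every cost, with an exact worst-case rate. For $\Pi^2$ and $\Pi^3$, the order $1/\psi$ is unavoidable in a bound that covers all costs. With bounded horizons and under Assumption 2, however, almost every cost in the family (13) gives $O(\log(1/\psi))$ for several inputs, and the optimal order $O(\psi^{-1/2})$ for a single input. Explicit constants for the generic bounds, and their behavior under disturbances, remain open.
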